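\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[a4paper,textwidth=15cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bk}{\mathbf{k}}

\title{A Short Proof of Posterior Contraction\\ under Neuronized Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Shin and Liu on neuronized priors asserts that, in linear regression with $s$ relevant predictors, the posterior under the ReLU activation contracts at rate $s\sqrt{\log p/n}$ in $l_1$ and $\sqrt{s\log p/n}$ in $l_2$. We give a short, self-contained proof. It rests on one pointwise bound for the expected likelihood ratio, and it needs no sum over models, no compatibility numbers and no preliminary theorem on the posterior dimension. Shin and Liu describe their prior in two ways, which turn out to be different distributions. For the two-group description, used in their proof, we obtain the theorem under its stated hypotheses. For the literal product description the theorem is false without a further lower bound on the weight variance. We prove it under such a bound, which is automatic when $p$ grows faster than every power of $n$, and show that the exponent in the bound is sharp. The same argument settles their companion theorem on continuous shrinkage priors.
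\end{abstract}

\section{Introduction}

Let a response $\by\in\R^n$ follow the Gaussian linear model
\begin{equation}\label{eq:model}
\by=X\btheta+\beps,\qquad \beps\sim N(0,\sigma^2\mathrm{I}),
\end{equation}
with a fixed $n\times p$ design $X$, a known constant $\sigma^2$, and a sparse coefficient vector $\btheta$. Sparsity is usually expressed through a {\it spike-and-slab} (SpSL) prior or a {\it continuous shrinkage} prior, and each class has its own contraction theory.

For SpSL priors with a Laplace slab, \citet{csv} first bound the posterior model size and then derive rates of recovery, summing over models and using several compatibility numbers. Their analysis exploits the exact form of the Laplace density. \citet{song} treat continuous shrinkage priors and \citet{jiang} treat generic SpSL priors. Both use tests, and both require a prior density of at least $p^{-C}$ near the true coefficients. The recent short argument of \citet{li}, written for variational posteriors, takes a union bound over all supports and assumes a Gaussian slab with variance of order one.

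\citet{shin} put the two classes of priors into a common form.

\begin{defn}[Shin and Liu]\label{def:np}
Given an activation function $T$, a threshold $\alpha_0$ and a scale $\tau>0$, the neuronized prior is the law of
\[
\theta_j=T(\alpha_j-\alpha_0)w_j,\qquad j=1,\dots,p,
\]
for independent variables $\alpha_j\sim N(0,1)$ and $w_j\sim N(0,\tau^2)$.
\end{defn}

Their main result, Theorem 5.1, concerns the ReLU function $T(z)=z_+=\max\{z,0\}$ with a random threshold. The slab is not Laplace, and its density at a true coefficient can be as small as $\exp(-c\sqrt{n\log p})$, so none of the results above applies directly. The original proof compares the tail of the slab with a Laplace tail and then quotes Theorems 1 and 2 of \citet{csv}. We know of no other proof. The argument given here has the following features.

\begin{itemize}
\item {\it A single step.} We split the parameter space by the ratio of the $l_1$ and $l_2$ norms of the error. The prior rules out errors with a large ratio, and the likelihood rules out the other large errors. Both rates follow at once.
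\item {\it A single condition on the prior.} One exponential moment has to be compared with the mass of a small ball. Given $\alpha_0$, the moment factorizes over coordinates, so only estimates for one neuron are needed.
\item {\it A precise range of validity.} Read literally, Theorems 5.1 and 5.2 of \citet{shin} each lack one hypothesis. We supply these hypotheses and give counterexamples showing that they cannot be dropped.
\end{itemize}

Several ingredients are borrowed. The closest work is \citet{csv}, from which we take the bound on $\norm{X^\T\beps}_\infty$ and the idea of cancelling the cost of the slab between the numerator and denominator of Bayes' formula. Discarding a set because of its small prior mass is classical \citep{ggv}; \citet{strawn} do so for vectors that are not approximately sparse. \citet{atchade} uses the curvature of the likelihood on a good event. We pass from sparse to approximately sparse vectors by Maurey's sampling argument, as in \citet[Lemma 5.1]{oliveira} and \citet[Lemma 2.7]{lecue}. The norm ratio and the capped $l_1$ norm are familiar measures of sparsity \citep{plan,zhang}, and the Gaussian shift bound below is an elementary version of known inequalities \citep{kuelbs}. We reprove everything that we use from these sources.

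Section~\ref{sec:general} gives the condition on the prior. Section~\ref{sec:neuro} applies it to neuronized priors and states the counterexamples, and Section~\ref{sec:disc} concludes. Full proofs follow in the Supplementary Materials.

\section{Posterior Contraction under General Priors}\label{sec:general}

\subsection{Notation and assumptions}

Let $\btheta_0$ be the true vector, $\bt$ its support, and $s=|\bt|\ge1$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put
\[
\bh=\btheta-\btheta_0,\qquad \ell=\log p,\qquad b=\sqrt{\ell/n}.
\]
We let $n,p\to\infty$, and asymptotic inequalities are meant for all large $n$ and $p$. The letter $C$ denotes a positive constant that may change from line to line and depends only on the constants in the hypotheses. The assumptions of \citet{shin} are the following.

\medskip
\noindent{\bf Regularity conditions.} With positive constants $C_1,\dots,C_4$:

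\noindent (A1) $s^2\ell/n\to0$.

\noindent (A2) $C_1\sqrt n\le\norm{X_j}_2\le C_2\sqrt n$ for every column $X_j$.

\noindent (A3) $\lambda_{\min}(X_\bk^\T X_\bk)>C_3n$ whenever $|\bk|\le s\log n$.

\noindent (A4) $\max_{j\in\bt}\theta_{0,j}^2<C_4$ and $\min_{j\in\bt}\theta_{0,j}^2/(sb^2)\to\infty$.
\medskip

We say that the posterior under a prior $\Pi$ {\it contracts at the optimal rates} if, for a sufficiently large constant $M$,
\begin{equation}\label{eq:rate}
\sup_{\btheta_0}\E_{\btheta_0}\Pi\big(\norm{\bh}_1>Msb\ \text{ or }\ \norm{\bh}_2>M\sqrt s\,b\ \big|\ \by\big)\to0,
\end{equation}
where the supremum is over vectors with $s$ nonzero entries that satisfy (A4). This is the conclusion reached in the proof of \citet{shin}. Their definition of a contraction rate allows an arbitrary constant $M$, but Proposition~\ref{prop:neg}(c) shows that this reading cannot hold.

\subsection{A sufficient condition on the prior}

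Let $N(\bh)=\sum_{j}\min\{1,|h_j|/b\}$, a soft count of the nonzero entries of $\bh$, and let $B=\{\btheta:\norm{\bh}_1\le b\}$. For $\delta>0$ and $\lambda\ge0$, define
\[
G(\bh)=p^{\delta N(\bh)}\exp\big\{\lambda\norm{\bh_{\bt^c}}_1-8\lambda\norm{\bh_\bt}_1\big\}.
\]

\begin{proposition}\label{prop:gen}
Assume (A2) and (A3). Suppose that, for constants $\delta,A>0$ and some $\lambda\in[0,2nb]$,
\begin{equation}\label{eq:cond}
\int G(\bh)\,d\Pi(\btheta)\le p^{As}\,\Pi(B).
\end{equation}
Then there is a constant $M$, depending only on $\delta,A,C_2,C_3$ and $\sigma$, for which the expectation in \eqref{eq:rate} is at most $3/p$.
\end{proposition}

Condition \eqref{eq:cond} does not ask for a large value of $\Pi(B)$. If the slab is very thin at $\btheta_0$, the factor $\exp(-8\lambda\norm{\bh_\bt}_1)$ can make the left side correspondingly small.

\section{Contraction Properties of Neuronized Priors}\label{sec:neuro}

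\subsection{Discrete SpSL priors}

Fix $u>1$. The hyper-prior in Theorem 5.1 of \citet{shin} gives $\alpha_0$ the distribution function $\Phi(a)^{p^u}$, so that $\eta=\Phi(-\alpha_0)$ follows $Beta(1,p^u)$. Their paper uses two descriptions of the resulting prior.
\begin{itemize}
\item The {\it two-group form} $\Pi_S$. Given $\eta$, the $\theta_j/\tau$ are independent with law $(1-\eta)\delta_0+\eta\nu$, where $\delta_0$ is the point mass at zero and $\nu$ is the law of a product of two independent standard normals.
\item The {\it product form} $\Pi_N$. Given $\alpha_0$, the $\theta_j$ follow Definition~\ref{def:np} with $T(z)=z_+$.
\end{itemize}
The two are identified in their Section 2.1, and their proof relies on this identification. The inclusion probabilities do agree, but the slabs do not. Conditionally on being positive, $\alpha_j-\alpha_0$ is half-normal only when $\alpha_0=0$. We treat both priors, using the next lemma.

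\begin{lemma}\label{lem:neuron}
Let $Z,V$ be independent standard normals, and put $\xi_a=(Z-a)_+V$, $F_a(x)=P(\xi_a>x)$ and $H(a)=-\log\Phi(a)$.
\begin{itemize}
\item[(i)] For $a,x,d\ge0$, we have $F_a(x+d)\le e^{-d}F_a(x)$ and $F_a(x)\ge e^{-(a+2+\sqrt x)^2}$.
\item[(ii)] For $a\in\R$, $a'\ge0$ and $x>0$,
\[
\E e^{-4|\xi_a-x|}\le4F_{a'}(x)\exp\big\{2(a'+2)^2+2(a'+2+\sqrt x)(a'-a)_+\big\}.
\]
\item[(iii)] For $a\in\R$ and $q\ge1$, we have $\E\big[q^{1\{\xi_a\ne0\}}e^{|\xi_a|/2}\big]\le e^{3qH(a)}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and let $u>1$ and $(16n\log p)^{-1}\le\tau^2\le p^2/n$.
\begin{itemize}
\item[(a)] The posterior under $\Pi_S$ contracts at the optimal rates.
\item[(b)] The posterior under $\Pi_N$ contracts at the optimal rates provided that
\begin{equation}\label{eq:extra}
\tau^2\ge p^{-v}\quad\text{for some constant }0<v<4(u-1).
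\end{equation}
\end{itemize}
\end{theorem}

Condition \eqref{eq:extra} holds over the whole stated range of $\tau$ if $\log n=o(\log p)$. This includes the regime $p\asymp\exp(n^c)$ in which Shin and Liu introduce their hyper-prior. It also holds over the whole range if $p\ge n$ and $u>5/4$. The proof uses neither (A1) nor the lower bounds in (A2) and (A4), and part (a) does not use (A4) at all.

\subsection{Continuous shrinkage priors}

Taking $\lambda=0$ in Proposition~\ref{prop:gen} covers priors with polynomial tails.

\begin{theorem}\label{thm:cont}
Assume (A1)--(A4). In Definition~\ref{def:np}, take $\alpha_0=0$ and $T(z)=\exp[z^2/\{2(r-1)\}]$ with $r\ge2$. Let $\tau=O(p^{-(u+1)/(r-1)}s\ell/n)$ and $-\log\tau=O(\ell)$, where $u>0$ and $u\ge r-2$. Then the posterior contracts at the optimal rates.
\end{theorem}

This is Theorem 5.2 of \citet{shin} with the added requirement $u\ge r-2$, which is vacuous in the Cauchy-type case $r=2$.

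\subsection{Necessity of the added conditions}

\begin{proposition}\label{prop:neg}
In each case below there are $X$ and $\btheta_0$, satisfying (A1)--(A4) with $s=1$ and $\sigma=1$, for which the posterior probability of the stated inequality tends to one in probability.
\begin{itemize}
\item[(a)] Let $p\ge n$ and $(16n\ell)^{-1}\le\tau^2\le p^{-v}$ with $v>4(u-1)>0$. Under $\Pi_N$, $\norm{\bh}_2\ge p^{c'}b$ for some constant $c'>0$.
\item[(b)] Take the prior of Theorem~\ref{thm:cont}, but with $0<u<r-2$. Let $\tau=p^{-(u+1)/(r-1)}\ell/n$, and let $p$ be a large enough fixed power of $n$. Then $\norm{\bh}_1\ge1$.
\item[(c)] Let $p=n$, $u>1$ and $\tau^2=(16n\ell)^{-1}$. Under both $\Pi_N$ and $\Pi_S$, $\norm{\bh}_2>b$.
\end{itemize}
\end{proposition}

For example, both rates fail under $\Pi_N$ when $p=n$, $\tau^2=1/n$ and $1<u<5/4$. The reason is that $\alpha_0$ controls the slab as well as the sparsity. Lowering $\alpha_0$ by one raises the log prior density of a unit signal by about $\tau^{-1/2}$. When this gain is much larger than $p^{u-1}$, the posterior lowers the threshold far enough to activate many irrelevant coefficients.

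\section{Discussion}\label{sec:disc}

Posterior contraction under neuronized priors reduces to the prior inequality \eqref{eq:cond}. The complete proof of the main theorem consists of the first three proofs in Section~\ref{app:main}. For the product form and $p\ge n$, Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:neg}(a) locate the transition at $\tau^2=p^{-4(u-1)}$. We have not settled the borderline window $\tau^2=p^{-4(u-1)+o(1)}$, and the counterexample is proved only for $p\ge n$. In practice, choosing $u>5/4$ avoids the problem whenever $p\ge n$.

\begin{thebibliography}{99}
\bibitem[Atchad\'e(2017)]{atchade} Atchad\'e, Y. F. (2017). On the contraction properties of some high-dimensional quasi-posterior distributions. {\it Ann. Statist.} 45, 2248--2273.
\bibitem[Castillo et al.(2015)]{csv} Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. {\it Ann. Statist.} 43, 1986--2018.
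\bibitem[Ghosal et al.(2000)]{ggv} Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} 28, 500--531.
\bibitem[Jiang and Sun(2019)]{jiang} Jiang, B. and Sun, Q. (2019). Bayesian high-dimensional linear regression with generic spike-and-slab priors. arXiv:1912.08993.
\bibitem[Kuelbs and Li(1998)]{kuelbs} Kuelbs, J. and Li, W. V. (1998). Some shift inequalities for Gaussian measures. In {\it High Dimensional Probability}, Birkh\"auser.
\bibitem[Lecu\'e and Mendelson(2014)]{lecue} Lecu\'e, G. and Mendelson, S. (2014). Sparse recovery under weak moment assumptions. arXiv:1401.2188.
\bibitem[Li et al.(2026)]{li} Li, H., Golub, Y. and Lu, X. (2026). Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.
\bibitem[Oliveira(2013)]{oliveira} Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
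\bibitem[Plan and Vershynin(2013)]{plan} Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. {\it Comm. Pure Appl. Math.} 66, 1275--1297.
\bibitem[Shin and Liu(2022)]{shin} Shin, M. and Liu, J. S. (2022). Neuronized priors for Bayesian sparse linear regression. {\it J. Amer. Statist. Assoc.} 117, 1695--1710. Numbering follows arXiv:1810.00141.
\bibitem[Song and Liang(2017)]{song} Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.
\bibitem[Strawn et al.(2012)]{strawn} Strawn, N., Armagan, A., Saab, R., Carin, L. and Dunson, D. (2012). Finite sample posterior concentration in high-dimensional regression. arXiv:1207.4854.
\bibitem[Zhang(2010)]{zhang} Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. {\it J. Mach. Learn. Res.} 11, 1081--1107.
\end{thebibliography}

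\newpage
\appendix
\centerline{\LARGE\bf Supplementary Materials}

\section{Proofs of Main Results}\label{app:main}

Dividing $\by$ and $X$ by $\sigma$ changes only the constants in (A2) and (A3), so we take $\sigma=1$. Recall that $nb^2=\ell$.

\bigskip
\noindent{\em Proof of Proposition \ref{prop:gen}.}
The likelihood ratio $L(\bh)=\exp\{\beps^\T X\bh-\norm{X\bh}_2^2/2\}$ has expectation one. The event $\mathcal E=\{\norm{X^\T\beps}_\infty\le2C_2nb\}$ fails with probability at most $2p\,e^{-2\ell}=2/p$. On $\mathcal E$ we have $L\ge p^{-C_0}$ throughout $B$, where $C_0=2C_2+C_2^2/2$, and hence $\int L\,d\Pi\ge p^{-C_0}\Pi(B)$.

Put $A'=A+C_0+1$. We claim that, for $M$ large,
\begin{equation}\label{eq:point}
\E_{\btheta_0}[L(\bh)1_{\mathcal E}]\le p^{-A's}G(\bh)
\quad\text{if }\norm{\bh}_1>Msb\text{ or }\norm{\bh}_2>M\sqrt s\,b.
\end{equation}
Given the claim, Bayes' formula, Fubini's theorem and \eqref{eq:cond} bound the expectation in \eqref{eq:rate} by $2/p+p^{C_0+(A-A')s}\le3/p$. To prove the claim, set $K=\max\{9,2A'/\delta\}$, let $M\ge K$, and take $\bh$ as in \eqref{eq:point}.

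{\it Case 1: $\norm{\bh}_1>K\sqrt s\,\norm{\bh}_2$.} Either alternative in \eqref{eq:point} then gives $\norm{\bh}_1>Ksb$. Separating the entries with $|h_j|\le b$ from the others, of which there are at most $N=N(\bh)$, we get
\[
\norm{\bh}_1\le bN+\sqrt N\,\norm{\bh}_2\le\frac{N/s+\sqrt{N/s}}{K}\,\norm{\bh}_1 .
\]
Thus $N\ge Ks/2$. Also $\norm{\bh_\bt}_1\le\sqrt s\,\norm{\bh}_2\le\norm{\bh}_1/9$, so the exponential factor in $G$ is at least one. Therefore $G(\bh)\ge p^{A's}$, while the left side of \eqref{eq:point} is at most one.

{\it Case 2: $\norm{\bh}_1\le K\sqrt s\,\norm{\bh}_2$.} Write $\norm{\bh}_2=\rho\sqrt s\,b$, so that $\norm{\bh}_1\le K\rho sb$ and $\rho>M/K$. Let $\bar\bh$ be the average of $k=\lfloor s\log n\rfloor$ independent vectors, each equal to $\norm{\bh}_1\,\mathrm{sign}(h_j)\mathbf e_j$ with probability $|h_j|/\norm{\bh}_1$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $\bar\bh$ has mean $\bh$ and at most $k$ nonzero entries. By Jensen's inequality, (A3) and (A2),
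\[
C_3n\norm{\bh}_2^2\le C_3n\,\E\norm{\bar\bh}_2^2\le\E\norm{X\bar\bh}_2^2\le\norm{X\bh}_2^2+C_2^2n\norm{\bh}_1^2/k .
\]
Since $K^2s/k\to0$, this gives $\norm{X\bh}_2^2\ge C_3n\norm{\bh}_2^2/2=C_3\rho^2s\ell/2$. As $G(\bh)\ge\exp(-16nb\norm{\bh}_1)$, we have on $\mathcal E$
\[
\log\{L(\bh)/G(\bh)\}\le\big\{(2C_2+16)K\rho-C_3\rho^2/4\big\}s\ell,
\]
which is at most $-A's\ell$ once $M/K$ is large enough. \qed

\bigskip
\noindent{\em Proof of Lemma \ref{lem:neuron}.}
(i) The density of $\xi_a$ at $x>0$ is $f_a(x)=\int_0^\infty\phi(a+z)\phi(x/z)\,dz/z$. Replacing $z$ by $z\sqrt x$ gives
\begin{equation}\label{eq:dens}
e^xf_a(x)=\frac1{2\pi}\int_0^\infty\exp\Big\{-\frac{a^2}2-az\sqrt x-\frac x2\Big(z-\frac1z\Big)^2\Big\}\frac{dz}z .
\end{equation}
For $a\ge0$ this is nonincreasing in $x$, and the first bound follows by integration. The second follows from $F_a(x)\ge\Phi(-a-\sqrt x)\Phi(-\sqrt x)$ and from $\Phi(-z)\ge\phi(z+1)\ge e^{-(z+2)^2/2}$ for $z\ge0$.

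(ii) Let $\gamma$ be the standard Gaussian measure on $\R^2$. Put $R=a'+2+\sqrt x$ and $S=\{(z_1,z_2):(z_1-a')_+z_2>x\}$, so that $\gamma(S)=F_{a'}(x)\ge e^{-R^2}$. For a nonzero $\mu\in\R^2$, H\"older's inequality with exponent $\beta=1+\sqrt2R/\norm{\mu}_2$ gives
\begin{equation}\label{eq:shift}
\gamma(S-\mu)=\int_Se^{\mu^\T z-\norm{\mu}_2^2/2}\,d\gamma(z)
\le\gamma(S)^{1-1/\beta}e^{(\beta-1)\norm{\mu}_2^2/2}\le\gamma(S)\,e^{\sqrt2R\norm{\mu}_2}.
\end{equation}
For $0<d\le x$, take $\omega=\sqrt x-\sqrt{x-d}$ and $\mu=((a'-a)_++\omega,\ \omega)$. If $(z_1-a)_+z_2>x-d$, then
\[
(z_1-a+\omega)(z_2+\omega)\ge\big\{\sqrt{(z_1-a)z_2}+\omega\big\}^2>x,
\]
so $(z_1,z_2)\in S-\mu$. Hence \eqref{eq:shift} gives $F_a(x-d)\le F_{a'}(x)\exp\{2R(a'-a)_++2R\omega\}$. From $\omega\le\sqrt d$ and $\omega\sqrt x\le d$ we get $2R\omega\le(a'+2)^2+3d$, and so
\[
F_a(x-d)\le F_{a'}(x)\exp\big\{2(a'+2)^2+2R(a'-a)_++3d\big\}.
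\]
This also holds for $d>x$, because then $R^2\le2(a'+2)^2+2d$ and the right side is at least one. Now insert it in
$\E e^{-4|\xi_a-x|}\le\E e^{-4(x-\xi_a)_+}=\int_0^\infty4e^{-4z}F_a(x-z)\,dz$.

(iii) For $a\ge0$, part (i) gives $P(|\xi_a|>d\mid\xi_a\ne0)\le e^{-d}$. The expectation is therefore at most $1+2q\Phi(-a)\le e^{2qH(a)}$. For $a<0$, the Gaussian tail bound gives
\begin{equation}\label{eq:neg}
H(a)\ge\log2+a^2/2\ge|a|.
\end{equation}
Integrating over $V$ first, $\E e^{|\xi_a|/2}\le2\E e^{(Z-a)^2/8}\le2\sqrt2\,e^{a^2/4}\le e^{2H(a)}$. Finally, $q\le2^q\le e^{qH(a)}$. \qed

\bigskip
\noindent{\em Proof of Theorem \ref{thm:main}.}
We verify \eqref{eq:cond} with $\lambda=1/(2\tau)\le2nb$. For this choice,
\begin{equation}\label{eq:fact}
G(\bh)\le\prod_{j\in\bt}p^\delta e^{-4|\theta_j-\theta_{0,j}|/\tau}\ \prod_{j\notin\bt}p^{\delta1\{\theta_j\ne0\}}e^{|\theta_j|/(2\tau)} .
\end{equation}
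Put $x_j=|\theta_{0,j}|/\tau$ and $W(a)=\prod_{j\in\bt}F_a(x_j)$, a nonincreasing function of $a$. The law of $\xi_a$ is symmetric, so the signs of the $\theta_{0,j}$ play no role. Since $\tau p^{-2}\le b/s$, Lemma~\ref{lem:neuron}(i) gives, for $a\ge0$ and $j\in\bt$,
\begin{equation}\label{eq:ball}
P(|\tau\xi_a-\theta_{0,j}|\le b/s)\ge F_a(x_j)-F_a(x_j+p^{-2})\ge F_a(x_j)/(2p^2).
\end{equation}
The variable $U=p^uH(\alpha_0)=-p^u\log(1-\eta)$ is standard exponential, so $\E e^{U/2}=2$.

(a) Take $\delta=(u-1)/2$. The law of $\xi_0$ is $(\delta_0+\nu)/2$. Given $\eta$, the law of $\theta_j/\tau$ is thus at most twice that of $\xi_0$, and at least $2\eta$ times that of $\xi_0$ when $\eta\le1/2$. By Lemma~\ref{lem:neuron}(ii) with $a=a'=0$, a factor in \eqref{eq:fact} with $j\in\bt$ has conditional mean at most $Cp^\delta F_0(x_j)$. By Lemma~\ref{lem:neuron}(i), $\nu(|x|>d)\le e^{-d}$, so a factor with $j\notin\bt$ has conditional mean at most $1+2p^\delta\eta\le e^{U/(2p)}$. Hence $\int G\,d\Pi_S\le p^{Cs}W(0)$.

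For the lower bound, the event $\{p^{-u}\le\eta\le p^{-1}\}$ has probability at least $1/3$. Given such an $\eta$, we have $\btheta_{\bt^c}=0$ with probability at least $1/4$. So \eqref{eq:ball} with $a=0$ gives $\Pi_S(B)\ge p^{-Cs}W(0)$, and \eqref{eq:cond} follows.

(b) Fix $0<\delta<u-1-v/4$, and define $a_1<a_2$ by
\[
H(a_1)=sp^{-1-\delta},\qquad H(a_2)=p^{-u}.
\]
Then $0<a_1<a_2\le C\sqrt\ell$, and $I=[a_1,a_2]$ has prior probability $e^{-1}-o(1)$. Consequently $Q=\E[W(\alpha_0)1\{\alpha_0\in I\}]\ge W(a_2)/3$. Given $\alpha_0=a\in I$, we have $\btheta_{\bt^c}=0$ with probability at least $e^{-pH(a)}\ge e^{-s}$. So \eqref{eq:ball} gives
\begin{equation}\label{eq:lower}
\Pi_N(B)\ge p^{-Cs}Q.
\end{equation}

By (A4) and \eqref{eq:extra}, $a_2+2+\sqrt{x_j}\le Cp^{v/4}$. Applying Lemma~\ref{lem:neuron}(ii) and (iii) to the factors in \eqref{eq:fact}, we obtain for all $a\in\R$ and $a'\in I$
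\[
\E[G\mid\alpha_0=a]\le p^{Cs}W(a')\exp\big\{3p^{1+\delta}H(a)+Cp^{v/4}s(a'-a)_+\big\}.
\]
If $a\ge a_1$, choose $a'=\min\{a,a_2\}$; the expression in braces is then at most $3s$. If $a<a_1$, choose $a'=a_2$. In this case $s\le p^{1+\delta}H(a)$, and $-a\le H(a)$ by \eqref{eq:neg}, so $s(a_2-a)\le(a_2p^{1+\delta}+p)H(a)$. The expression in braces is then at most
\[
C\sqrt\ell\,p^{1+\delta+v/4}H(a)\le p^uH(a)/2 .
\]
Averaging over $\alpha_0$,
\[
\int G\,d\Pi_N\le p^{Cs}\big\{Q+W(a_2)+W(a_2)\,\E e^{U/2}\big\}\le10\,p^{Cs}Q .
\]
Together with \eqref{eq:lower}, this proves \eqref{eq:cond}. In both parts the constants are uniform in $\btheta_0$. \qed

\bigskip
\noindent{\em Proof of Theorem \ref{thm:cont}.}
We verify \eqref{eq:cond} with $\lambda=0$ and $\delta=\min\{1,u/3\}$. Put $\kappa=(u+1)/(r-1)\ge1$ and $Y_j=|\theta_j|/b$. By (A1), $\tau/b\le Cp^{-\kappa}sb=o(p^{-\kappa})$. For fixed $0<q<r-1$ we have $\E T(\alpha_j)^q<\infty$, and so $\E Y_j^q=o(p^{-\kappa q})$. We use this with $q_1=1/\kappa\le1$ and $q_2=(1+2\delta)/\kappa$, both smaller than $r-1$.

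Considering $Y_j\le1/\ell$ and $Y_j>1/\ell$ separately shows that
\[
p^{\delta\min\{1,Y_j\}}\le1+2\ell Y_j^{q_1}+p^\delta(\ell Y_j)^{q_2}.
\]
The right side has mean at most $1+\ell/p$, so $\int G\,d\Pi\le p^{\delta s+1}$.

Next, $\E(\sum_{j\notin\bt}Y_j)^{q_1}\le p\,\E Y_1^{q_1}\to0$, so $\norm{\bh_{\bt^c}}_1\le b/2$ with prior probability at least $1/2$. Let $j\in\bt$. Since $p^{-C}\le\tau\le1$, we have $\tau T(\alpha_j)\in[1,2]$ for $\alpha_j$ in a subinterval of $[0,C\sqrt\ell]$ of length at least $1/(C\sqrt\ell)$. This interval has probability at least $p^{-C}$. Given such an $\alpha_j$, the normal density of $\theta_j$ is at least $1/C$ within distance one of $\theta_{0,j}$, by (A4). As $p^{-C}\le\tau\le b\le1$, we get $|h_j|\le b/(2s)$ with probability at least $p^{-C}$. By independence, $\Pi(B)\ge p^{-Cs}$. \qed

\section{Proofs of the Counterexamples}

\noindent{\em Proof of Proposition \ref{prop:neg}.}
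In all three cases $p\ge n$ and $\ell=O(\log n)$. Let $\btheta_0=\mathbf e_1$, $X_1=\sqrt n\,\mathbf e_1$ and $m=\lceil\ell^4\rceil<n$. Give the other columns entries $\pm\sqrt{n/m}$ in rows $2,\dots,m+1$ and zeros elsewhere, with $|X_i^\T X_j|\le n/(2\ell)$ for $i\ne j$. Such signs exist, since by Hoeffding's inequality random signs fail with probability at most $p^2e^{-\ell^2/8}$. Gershgorin's theorem gives (A3) with $C_3=1/3$, and the other conditions are immediate.

We work on the event $\{\sum_{i\le m+1}\epsilon_i^2\le2m,\ \norm{\by}_2^2\le3n\}$, whose probability tends to one. We use the following bound: if $\zeta\sim N(0,\Sigma)$ in $\R^k$ and $z\in\R^k$, then
\begin{equation}\label{eq:gauss}
\E e^{-\norm{z-\zeta}_2^2/2}=\frac{\exp\{-z^\T(\mathrm I+\Sigma)^{-1}z/2\}}{\det(\mathrm I+\Sigma)^{1/2}}\ge(1+\operatorname{tr}\Sigma)^{-k/2}e^{-\norm{z}_2^2/2}.
\end{equation}

(a) The likelihood is proportional to $L_1L_2$, where
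\[
L_1=e^{-(y_1-\sqrt n\theta_1)^2/2},\qquad L_2=\exp\Big\{-\frac12\sum_{i=2}^{m+1}(\by-X\btheta)_i^2\Big\}.
\]
Both factors are at most one, and $L_2$ does not involve $\theta_1$. Below, $\E$ denotes prior expectation. Put $D=\E L_1L_2$ and $g(a)=\E[L_1\mid\alpha_0=a]$.

We need two lower bounds on $D$. Given the $\alpha_j$'s, rows $2,\dots,m+1$ of $X\btheta$ are centered Gaussian, and for $a\ge0$ their covariance satisfies $\E[\operatorname{tr}\Sigma\mid\alpha_0=a]\le np\tau^2\le p^2$. By \eqref{eq:gauss} and Jensen's inequality, $\E[L_2\mid\alpha_0=a]\ge e^{-\ell^6}$. Hence
\begin{equation}\label{eq:D1}
D\ge e^{-\ell^6}\,\E[g(\alpha_0)1\{\alpha_0\ge0\}].
\end{equation}
Next, \eqref{eq:lower} and $Q\ge W(a_2)/3$ hold for any fixed $0<\delta<u-1$, without \eqref{eq:extra}. With Lemma~\ref{lem:neuron}(i) they give $\Pi_N(B)\ge e^{-C(\ell+1/\tau)}$. On $B$ we have $L_1L_2\ge e^{-2m-\ell}$. Since $1/\tau$ is at least a positive power of $p$,
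\begin{equation}\label{eq:D2}
D\ge e^{-C/\tau},\qquad\text{where }1/\tau\le4\sqrt{n\ell}=o(n).
\end{equation}

Fix $c\in(0,1)$ with $u-1+c<v/4$, and put $a_*=\sqrt{2(1-c)\ell}$, so that $\Phi(-a_*\pm1)=p^{c-1+o(1)}$. Put $z_*=c_0\tau^{-1/2}$ for a small constant $c_0>0$. We show that each of the following four events contributes $o(D)$ to $D$.

\begin{enumerate}
\item {\it $\alpha_0<0$.} The prior mass is $2^{-p^u}\le2^{-n}$, which is $o(D)$ by \eqref{eq:D2}.

\item {\it $\alpha_1-\alpha_0\le z_*$.} Either $\theta_1\le1/2$, in which case $L_1\le e^{-n/9}$, or $w_1/\tau>\tau^{-1/2}/(2c_0)$. The latter has prior probability at most $\exp\{-1/(8c_0^2\tau)\}$. By \eqref{eq:D2}, both bounds are $o(D)$ if $c_0$ is small.

\item {\it $\alpha_0>a_*$ and $\alpha_1-\alpha_0>z_*$.} Given $\alpha_0=a$, the density of $\alpha_1-\alpha_0$ is $\phi(z+a)$. For $a>a_*$, $z>z_*$ and $0\le a'\le a_*-1$, we have $\phi(z+a)\le e^{-z_*}\phi(z+a')$. The contribution is thus at most $e^{-z_*}\inf_{[0,a_*-1]}g$. The interval $[0,a_*-1]$ has prior probability $\exp(-p^{u-1+c+o(1)})$, while $z_*\ge c_0p^{v/4}$. So the contribution is $o(D)$ by \eqref{eq:D1}.

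\item {\it $0\le\alpha_0\le a_*$, and fewer than $p^{c/2}$ indices $j\ge2$ have $|\theta_j|>\tau$.} Given $\alpha_0\le a_*$, the number of such indices is independent of $\theta_1$ and is binomial with mean at least $(p-1)\Phi(-a_*-1)\Phi(-1)=p^{c+o(1)}$. By Chernoff's bound, the contribution is at most $\exp(-p^{c/2})\,\E[g(\alpha_0)1\{\alpha_0\ge0\}]$, which is $o(D)$ by \eqref{eq:D1}.
\end{enumerate}
Outside these events, $\norm{\bh}_2\ge p^{c/4}\tau\ge p^{c/4}b/(4\ell)\ge p^{c/5}b$.

(b) Here $\kappa=(u+1)/(r-1)<1$. Let $p=n^J$ for an integer $J>1/(1-\kappa)$, so that $p\ge n^2$ and $p\tau\to\infty$. Since $T\ge1$, we have $|\theta_j|\ge|w_j|$, and $P(|w_j|>\tau)>0.3$. Hoeffding's inequality therefore gives $\Pi(\norm{\bh}_1\le p\tau/4)\le e^{-p/C}$. With prior probability at least $1/2$ we have $\max_j\alpha_j^2\le4\ell$, and then the conditional covariance of $X\btheta$ has trace at most $p^C$. By \eqref{eq:gauss}, $\int e^{-\norm{\by-X\btheta}_2^2/2}d\Pi\ge e^{-Cn\ell}$. Hence $\Pi(\norm{\bh}_1\le p\tau/4\mid\by)\le e^{Cn\ell-p/C}\to0$.

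(c) Bound \eqref{eq:D2} remains valid, so $\{\alpha_0<0\}$ has vanishing posterior mass under $\Pi_N$. Given $\alpha_0=a\ge0$, the posterior density of $\theta_1$ on $(0,\infty)$ is proportional to $L_1f_a(\theta_1/\tau)$. Under $\Pi_S$, given $\eta$, the same holds with $a=0$. Move a point of $[1-b,1+b]$ to the left by $2b$. By \eqref{eq:dens}, the factor $f_a$ is multiplied by at least $e^{2b/\tau}=p^8$. The factor $L_1$ is multiplied by at least $\exp\{-(3\sqrt\ell+|\epsilon_1|)^2/2\}$, which exceeds $p^{-5}$ with probability tending to one. The conditional posterior mass of $\{|\theta_1-1|\le b\}$ is then at most $p^{-3}$. \qed

\end{document}
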